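\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{hypo}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{Attainable accuracy of conditional limit laws\\ given an extreme component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The law of $Y$ given $X>x$ is commonly approximated, for large $x$, by a fixed
law with a location and a scale depending on $x$. In general no random pair
satisfies this approximation exactly, and we ask how accurate it can be for the
most favorable pair. We first characterize, for every limit law, the
normalizing functions for which convergence is possible. We then consider the
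semiparametric model of Foug\`eres and Soulier. In one region of its parameters
the approximation can be exact. In the other, the smallest possible uniform
error at exceedance probability $1/n$ is $C^*(\log n)^{-3/2}n^{-\kappa}$, with
explicit $\kappa$ and $C^*$. No asymptotically equivalent normalization improves
the exponent. As an application, we find the critical power of the sample size
for the number of order statistics in their goodness-of-fit test.
\end{abstract}

\section{Introduction}

Consider a random pair $(X,Y)$ and a level $x$ which $X$ seldom exceeds. The
conditional extreme value (CEV) model, introduced by Heffernan and Tawn (2004)
and formulated in terms of exceedances by Heffernan and Resnick (2007), leads to
the approximation
\begin{equation}\label{eq:approx}
 \PP(Y\le y\mid X>x)\approx\Psi\Big(\frac{y-m(x)}{a(x)}\Big).
\end{equation}
Foug\`eres and Soulier (2008) estimate $\Psi$, $m$ and $a$, prove central limit
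theorems under second order conditions, and deduce a Kolmogorov--Smirnov test
for $\Psi$. To extrapolate beyond the data they use the specification
\begin{equation}\label{eq:FS}
 -\log\PP(X>x)\sim cx^\beta,\qquad m(x)=\rho x,\qquad a(x)=\sigma\sqrt{x\psi(x)},
\end{equation}
where $\psi(x)=x^{1-\beta}/(c\beta)$. Their main example of $\Psi$ is the
standard Gaussian law $\Phi$.

The usual limit models of extreme value theory are themselves probability
distributions. For instance, the peaks-over-threshold approximation has no error
for a generalized Pareto sample. This is not so for \eqref{eq:approx}. Take
$\PP(X>x)=e^{-x^2/2}$ and $\rho>0$. The value assigned by \eqref{eq:approx} to
$\PP(X>x,Y>y)$ is then
\[
 e^{-x^2/2}\{1-\Phi((y-\rho x)/\sigma)\},
\]
whose derivative in $x$ is \emph{positive} when $y$ is large. So no random pair
satisfies the model exactly. The question of this paper is how close a random
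pair can come.

Earlier work on rates fixes the distribution and computes its error. Abdous,
Foug\`eres, Ghoudi and Soulier (2008) treat elliptical laws, and Lugrin, Davison
and Tawn (2019) treat several copulas. The rates found under asymptotic
independence are typically logarithmic. Other consistency issues of the
conditional model have also been studied: compatibility with the margin of $Y$
by Keef, Papastathopoulos and Tawn (2013), and compatibility between different
conditioning variables by Liu and Tawn (2014) and Drees and Jan\ss en (2017).
The obstruction above needs only one conditioning variable and leaves the margin
of $Y$ free. Closest in spirit is Rootz\'en (1984), who asked which rates are
attainable for univariate maxima. We know of no corresponding result for
\eqref{eq:approx}.

For the model \eqref{eq:FS} with $\Psi=\Phi$, the answer depends on the sign of
$\rho^2+(4-2\beta)\sigma^2$. If it is negative, the approximation can be exact.
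If it is positive, the best error at exceedance probability $1/n$ is
$C^*(\log n)^{-3/2}n^{-\kappa}$, where
\begin{equation}\label{eq:kappa}
 \kappa=\frac{2\beta\sigma^2}{\big(|\rho|+\sqrt{\rho^2+(4-2\beta)\sigma^2}\,\big)^2}.
\end{equation}
We find the constant $C^*$ and a pair that attains it, and we do the same for
all exponential power limit laws with exponent larger than one. There is a
statistical consequence when $\beta<2$. If the test of Foug\`eres and Soulier
uses $n^\lambda$ order statistics with $\lambda>2\beta/(2+\beta)$, then for most
large sample sizes it rejects the true hypothesis $\Psi=\Phi$, whichever
distribution of the model generated the data. This exponent is sharp.

Section~\ref{sec:prelim} sets the notation and gives two preliminary lemmas.
Section~\ref{sec:first} describes the possible normalizing functions for an
arbitrary $\Psi$, and decides when convergence of the law of $Y$ alone implies
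the CEV condition. Section~\ref{sec:product} contains the results on rates and
on the test. Section~\ref{sec:num} gives numerical values, and
Section~\ref{sec:proofs} contains the proofs.

\section{Assumptions and preliminary results}\label{sec:prelim}

Throughout, $X$ has a continuous distribution function $H$. The variable
$T=-\log\{1-H(X)\}$ is standard exponential, and $X=x(T)$ almost surely, where
$x(t)=H^\leftarrow(1-e^{-t})$. From now on thresholds are indexed by $t$, so
that $t=\log n$ corresponds to exceedance probability $1/n$.

A \emph{normalization} is a pair of functions $m(t)\in\mathbb R$ and $a(t)>0$.
We write $g_t(z)=m(t)+a(t)z$. A second normalization $(\tilde m,\tilde a)$ is
\emph{equivalent} to it if $\tilde a/a\to1$ and $(\tilde m-m)/a\to0$. We
identify a law $\Psi$ with its distribution function and put $\bar\Psi=1-\Psi$.

\begin{hypo}\label{hypo:marg}
The law of $g_t^{-1}(Y)$ given $T>t$ converges weakly, as $t\to\infty$, to a
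nondegenerate law $\Psi$.
\end{hypo}

Up to the standardization of $X$, the CEV condition is the stronger requirement
that $(T-t,g_t^{-1}(Y))$ converge jointly, given $T>t$. The error in
\eqref{eq:approx} is measured by
\[
 \epsilon(t)=\sup_z\big|\PP(Y\le m(t)+a(t)z\mid T>t)-\Psi(z)\big|.
\]

Call a normalization \emph{smooth} if it is continuous and piecewise $C^1$. Its
\emph{velocity} is then
\[
 \xi(t)=\big(m'(t)/a(t),\ a'(t)/a(t)\big).
\]
For nondegenerate $\Psi$ and $\xi=(\xi_1,\xi_2)\in\mathbb R^2$, define
\[
 \Psi_\xi=\Psi+\{(\xi_1+\xi_2z)\Psi\}',\qquad \cV(\Psi)=\{\xi:\Psi_\xi\ge0\}.
\]
Here $\Psi$ is viewed as a measure, and the derivative is taken in the sense of
Schwartz distributions. For fixed $\xi$, the condition $\Psi_\xi\ge0$ is akin to
the generalized unimodality of Olshen and Savage (1970).

\begin{lem}\label{lem:exact}
The set $\cV(\Psi)$ is compact and convex and contains $0$. If
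$\xi\in\cV(\Psi)$, then $\Psi_\xi$ is a probability measure. For a smooth
normalization, there is a pair $(X,Y)$ with $\epsilon(t)=0$ for all $t>t_0$ if
and only if $\xi(t)\in\cV(\Psi)$ for almost all $t>t_0$.
\end{lem}

Denote the true and the approximate joint survival functions by
\[
 S(t,y)=\PP(T>t,\,Y>y),\qquad G(t,y)=e^{-t}\,\bar\Psi(g_t^{-1}(y)).
\]
Then $|S(t,y)-G(t,y)|\le e^{-t}\epsilon(t)$, and $S$ is nonincreasing in $t$.
This gives the next lemma, which is the standard two-point bound of weighted
monotone approximation (Ubhaya, 1974).

\begin{lem}\label{lem:two}
For every pair $(X,Y)$, all $t<t'$ and all $y$,
\[
 G(t',y)-G(t,y)\le e^{-t}\epsilon(t)+e^{-t'}\epsilon(t').
\]
\end{lem}

\section{Admissible normalizing functions}\label{sec:first}

Under the CEV condition, $g_t^{-1}g_{t+s}$ converges for every $s$ (Heffernan
and Resnick, 2007, Proposition~1). Assumption~\ref{hypo:marg} allows more
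normalizations, and they are described by $\cV(\Psi)$.

\begin{theo}\label{theo:first}
Let a nondegenerate law $\Psi$ and a normalization be given. Some pair $(X,Y)$
satisfies Assumption~\ref{hypo:marg} if and only if there is an equivalent
smooth normalization whose velocity satisfies
$\operatorname{dist}(\xi(t),\cV(\Psi))\to0$.
\end{theo}

\begin{coro}\label{coro:joint}
Assumption~\ref{hypo:marg} with limit $\Psi$ implies the CEV condition for every
pair $(X,Y)$ if and only if $\cV(\Psi)=\{0\}$.
\end{coro}

We give the proof here, since its first step is used below.

\begin{proof}
If Assumption~\ref{hypo:marg} holds and $\xi(t)\to0$, then $g_t^{-1}g_{t+s}$
tends to the identity. Hence, for $s\ge0$ and continuity points $z$ of $\Psi$,
\begin{equation}\label{eq:product}
 \PP(T>t+s,\ g_t^{-1}(Y)\le z\mid T>t)\to e^{-s}\Psi(z).
\end{equation}
By Theorem~\ref{theo:first}, this applies when $\cV(\Psi)=\{0\}$.

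Otherwise take $\xi\ne0$ in $\cV(\Psi)$. Let the velocity be $\xi$ when
$\lfloor t\rfloor$ is even and $0$ when it is odd. Lemma~\ref{lem:exact} gives a
pair with $\epsilon\equiv0$. Along the integers, the law of $g_t^{-1}(Y)$ given
$T>t+1$ alternates between two different laws, so there is no joint limit. By
convergence of types, no other normalization gives one.
\end{proof}

\begin{rem}\label{rem:ellipse}
For the Gaussian law, with density $\phi$, the density of $\Phi_\xi$ is
$\phi(z)(1+\xi_2-\xi_1z-\xi_2z^2)$. Therefore
\[
 \cV(\Phi)=\{\xi:\ \xi_1^2+(2\xi_2+1)^2\le1\}.
\]
The origin lies on the boundary of this ellipse, so a velocity may tend to zero
while staying outside it. In that case convergence is possible but exactness is
not. In contrast, the origin is interior to $\cV(\Psi)$ if $\Psi$ has a positive
$C^1$ density with logarithmic derivative $O(1/|z|)$, as Student laws do.
\end{rem}

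\section{Case of a product measure}\label{sec:product}

For $p>1$, let $\Psi_p$ be the law with density $\phi_p(z)=c_pe^{-|z|^p/p}$, so
that $\Psi_2=\Phi$. These laws arise, with the scale $x\{\psi(x)/x\}^{1/p}$,
when circles are replaced by $L^p$ spheres in the elliptical model; see
Foug\`eres and Soulier (2010) and the references therein.

\subsection{The best rate in the semiparametric model}

\begin{hypo}\label{hypo:model}
There are $p>1$, $c,\beta,\sigma>0$ and $\rho\in\mathbb R$ such that
$\Psi=\Psi_p$, $1-H(x)=e^{-cx^\beta}$ for large $x$, and
\[
 m(t)=\rho\,x(t),\qquad a(t)=\sigma\,x(t)(\beta t)^{-1/p}.
\]
\end{hypo}

For $p=2$ this is \eqref{eq:FS}. The assumption fixes the approximation and the
margin of $X$, and leaves the joint law free. Put
\[
 h=\frac1\beta-\frac1p,\qquad r=\frac{|\rho|\,\beta^{1/p-1}}{\sigma},\qquad
 q(w)=h|w|^p+r\operatorname{sgn}(w)|w|^{p-1}-1,
\]
and let $Q=\sup_{w>0}q(w)$. On $(0,\infty)$ the derivative $q'$ changes sign at
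most once. So if $Q>0$, the smallest positive zero $w_*$ of $q$ satisfies
$q'(w_*)>0$. In that case define
\begin{equation}\label{eq:constants}
 \kappa=\frac{w_*^p}{p},\qquad
 C^*=\frac{L\,c_p\,q'(w_*)}{(1+\kappa)\,w_*^{2p-2}}
 \exp\Big\{\frac{p-1}{w_*q'(w_*)}-1\Big\},
\end{equation}
where $L=\max_{s>0}s/\cosh s=0.6627\ldots$ is the Laplace limit constant.

\begin{theo}\label{theo:sharp}
Let Assumption~\ref{hypo:model} hold.
\begin{enumerate}[(i)]
\item If $Q<0$, there is a pair $(X,Y)$ with $\epsilon(t)=0$ for all large $t$.
If $Q=0$, this is true for an equivalent normalization.
\item If $Q>0$, then every pair $(X,Y)$ satisfies
\[
 \limsup_{t\to\infty}\ t^{2-1/p}e^{\kappa t}\epsilon(t)\ge C^*,
\]
and there is a pair for which $t^{2-1/p}e^{\kappa t}\epsilon(t)\to C^*$.
\end{enumerate}
The pairs in these existence statements satisfy the CEV condition, with the
product limit \eqref{eq:product}.
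\end{theo}

For $p=2$ the function $q$ is quadratic, and the theorem takes the following
form.

\begin{coro}\label{coro:gauss}
Let Assumption~\ref{hypo:model} hold with $\Psi=\Phi$. If
$\rho^2<(2\beta-4)\sigma^2$, then \eqref{eq:approx} can be exact for all large
thresholds. If $\rho^2>(2\beta-4)\sigma^2$, the best attainable error at
exceedance probability $1/n$, in the sense of Theorem~\ref{theo:sharp}(ii), is
$C^*(\log n)^{-3/2}n^{-\kappa}$, with $\kappa$ given by \eqref{eq:kappa}.
\end{coro}

\begin{rem}
For $p=2$ and $\rho>0$ the velocity is $(r/\sqrt t,\,h/t)$. It approaches the
origin from inside the ellipse of Remark~\ref{rem:ellipse} in the first case of
the corollary, and from outside in the second. For $\beta>2$ the transition is
abrupt: as $\rho^2$ decreases to $(2\beta-4)\sigma^2$, the exponent tends to the
finite value $\beta/(\beta-2)$.
\end{rem}

\begin{rem}\label{rem:random}
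Foug\`eres and Soulier (2008) note that replacing $Y$ by $Y-\rho X$ can improve
the rate for elliptical laws. This random centering amounts to setting $\rho=0$
in Corollary~\ref{coro:gauss}. It removes the obstruction if $\beta\ge2$. If
$\beta<2$, it only raises the best exponent to $\beta/(2-\beta)$. With both
centering and scaling random, as in Heffernan and Tawn (2004), there is no
obstruction, since one can take $Y=g_T(Z)$ with $Z$ independent of $T$.
\end{rem}

\subsection{Other normalizations}

One might hope to do better by adding second order terms to $m$ and $a$. This
does not improve the exponent, except on a set of thresholds of density zero. A
set has density zero if its intersection with $[0,u]$ has outer measure $o(u)$.

\begin{theo}\label{theo:robust}
Let $\Psi=\Psi_p$ and $Q>0$, and assume only that
\begin{equation}\label{eq:weak}
 -\log\{1-H(x)\}\sim cx^\beta,\qquad m(t)/x(t)\to\rho,\qquad
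 a(t)\sim\sigma\,x(t)(\beta t)^{-1/p}.
\end{equation}
Then, for every pair $(X,Y)$ and every $\kappa'>\kappa$, the set
$\{t:\epsilon(t)\le e^{-\kappa't}\}$ has density zero.
\end{theo}

The next result makes no assumption on the form of $H$, $m$ or $a$.

\begin{theo}\label{theo:speed}
Let $\Psi=\Psi_p$. If $\epsilon(t)=O(e^{-\kappa_0t})$ for some pair $(X,Y)$,
some normalization and some $\kappa_0>0$, then
\[
 a(t)\le t^{1/(p\kappa_0)+o(1)},\qquad
 |m(t)|=O\Big(\sum_{1\le j\le t}j^{1/p-1}a(j)\Big).
\]
\end{theo}

The exponent in the first bound is attained, by Theorem~\ref{theo:sharp} with
$\rho=0$. As an illustration, let $X$ be exponential or Laplace, let
$\Psi=\Phi$, and let $m(t)\sim\rho t$ with $\rho\ne0$. Then $\kappa_0\le1$,
whatever the scale $a$. If moreover $a(t)=o(\sqrt t)$, then no polynomial rate
in the exceedance probability is possible.

\subsection{Kolmogorov--Smirnov test}

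Given $n$ independent copies of $(X,Y)$, let $X_{(n:n-k)}$ be the $(k+1)$-th
largest value of $X$, and let $I$ index the $k$ observations above it. The test
of $\Psi=\Phi$ in Foug\`eres and Soulier (2008) uses
\begin{gather*}
 \hat\rho=\frac{\sum_{i\in I}Y_i(X_i-X_{(n:n-k)})}{\sum_{i\in I}X_i(X_i-X_{(n:n-k)})},
 \qquad \check a^2=\frac1k\sum_{i\in I}(Y_i-\hat\rho X_i)^2,\\
 \check\Psi(z)=\frac1k\sum_{i\in I}\mathbf 1_{\{Y_i-\hat\rho X_i\le\check az\}},
 \qquad T_{KS}=\sqrt k\,\sup_z|\check\Psi(z)-\Phi(z)|.
\end{gather*}
Under their first order and moment assumptions, they show (Section~4.1) that for
every intermediate sequence $k$,
\begin{equation}\label{eq:consistent}
 \hat\rho\to_P\rho,\qquad \check a/a(\log(n/k))\to_P1.
\end{equation}
A set $N$ of integers has logarithmic density zero if
$\sum_{j\in N,\,j\le n}1/j=o(\log n)$.

\begin{theo}\label{theo:test}
Let $p=2$, $\beta<2$ and $\log k/\log n\to\lambda\in(0,1)$.
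\begin{enumerate}[(i)]
\item Let $\lambda>2\beta/(2+\beta)$. For every pair satisfying \eqref{eq:weak}
and \eqref{eq:consistent}, and all $M,\eta>0$, the set
$\{n:\PP(T_{KS}\le M)\ge\eta\}$ has logarithmic density zero.
\item Under Assumption~\ref{hypo:model}, there is a pair satisfying
\eqref{eq:product} such that, whenever $\lambda<2\beta/(2+\beta)$,
\eqref{eq:consistent} holds and $T_{KS}$ converges in law to
\[
 \sup_z\Big|\mathbb G(\mathbf 1_{\{Z\le z\}})
 +\phi(z)\Big\{\mathbb G(ZE)+\frac z2\,\mathbb G(Z^2)\Big\}\Big|.
\]
Here $Z$ is standard Gaussian, $E$ is an independent standard exponential
variable, and $\mathbb G$ is the Brownian bridge associated with the law of
$(Z,E)$.
\end{enumerate}
\end{theo}

\begin{rem}
The limit in (ii) has the form obtained by Foug\`eres and Soulier, except that
the term in $Z^2$ is taken with respect to the bridge, because $\check a^2$
averages exactly $k$ terms. Part (ii) does not follow from their theorem. Their
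second order condition concerns the joint law, so it compares different
thresholds under a single scale. Its rate cannot be $o(1/t)$, since $a(t)$ grows
like $t^h$ with $h>0$.
\end{rem}

\section{Numerical illustration}\label{sec:num}

Table~\ref{tab} evaluates \eqref{eq:kappa} for $\sigma^2=1-\rho^2$, which is the
relation satisfied by standardized elliptical laws. The obstruction is strongest
for heavier tails and stronger dependence. For an exponential tail and
$\rho=0.9$, no distribution has an error of order $n^{-0.1}$. For an exponential
tail and any $\rho$, random centering raises the best exponent to $1$, and the
critical number of order statistics in Theorem~\ref{theo:test} is $n^{2/3}$.

\begin{table}[h]
\centering
\caption{The best exponent $\kappa$ for a Gaussian limit.}\label{tab}
\medskip
\begin{tabular}{c|cccc}
 & $\rho=0$ & $\rho=0.5$ & $\rho=0.7$ & $\rho=0.9$\\ \hline
$\beta=1$ & 1 & 0.451 & 0.274 & 0.096\\
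$\beta=2$ & exact & 3 & 1.041 & 0.235\\
$\beta=3$ & exact & exact & exact & 0.471
\end{tabular}
\end{table}

\section{Proofs}\label{sec:proofs}

Test functions $f$ are $C^\infty$ with compact support, and $\langle
f,\mu\rangle$ denotes the action of $\mu$ on $f$.

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
We first show that
\begin{equation}\label{eq:recession}
 \{(\xi_1+\xi_2z)\Psi\}'\ge0\quad\Longrightarrow\quad\xi=0.
\end{equation}
Under this hypothesis, $(\xi_1+\xi_2z)\Psi$ has a nondecreasing density $u$.
Since $\int|u(z)|(1+|z|)^{-1}dz<\infty$, we get $u=0$. As $\Psi$ is
nondegenerate, $\xi=0$.

Clearly $\cV(\Psi)$ is closed, convex and contains $0$. If it were unbounded,
dividing $\Psi_\xi\ge0$ by $|\xi|$ and passing to a limit would contradict
\eqref{eq:recession}. To see that $\Psi_\xi$ has mass one, apply it to
$f(\cdot/R)$, with $0\le f\le1$ and $f=1$ near $0$, and let $R\to\infty$.

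Finally, differentiation under the integral gives
\begin{equation}\label{eq:derivative}
 -\frac d{dt}\big\{e^{-t}\langle f\circ g_t,\Psi\rangle\big\}
 =e^{-t}\langle f\circ g_t,\Psi_{\xi(t)}\rangle .
\end{equation}
If $\epsilon=0$ beyond $t_0$, the expression in braces equals $\EE[f(Y)\mathbf
1_{\{T>t\}}]$. This is nonincreasing for $f\ge0$, so $\xi(t)\in\cV(\Psi)$.
Conversely, let $g_t^{-1}(Y)$ have law $\Psi_{\xi(t)}$ given $T=t$. Integrating
\eqref{eq:derivative} over $(t,\infty)$ shows that $\epsilon(t)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:first}]
Write $\cV=\cV(\Psi)$ and $\gamma_{t,s}=g_t^{-1}g_{t+s}$.

\emph{Sufficiency.} We may work with the smooth normalization. Let $\eta(t)$ be
the point of $\cV$ nearest to $\xi(t)$, and let $g_t^{-1}(Y)$ have law
$\Psi_{\eta(t)}$ given $T=t$. By \eqref{eq:derivative}, for any $R>0$,
\begin{multline*}
 \big|\EE[f(g_t^{-1}(Y))\mid T>t]-\langle f,\Psi\rangle\big|\\
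 \le\int_0^R\big|\langle f\circ\gamma_{t,s},\Psi_{\eta(t+s)}-\Psi_{\xi(t+s)}\rangle\big|\,ds
 +2e^{-R}\|f\|_\infty .
\end{multline*}
The velocity is eventually bounded, so the maps $\gamma_{t,s}$, $s\le R$, stay
in a compact set of increasing affine maps. Since $\eta-\xi\to0$, the integral
tends to zero. Now let $R\to\infty$.

\emph{Necessity.} For $\delta>0$, let $\Gamma_\delta$ be the set of $(u,v)$,
$v>-1$, such that the image of $\Psi$ under $z\mapsto u+(1+v)z$ is at most
$e^\delta\Psi$ as a measure. We claim that
\begin{equation}\label{eq:tangent}
 \lim_{\delta\to0}\ \sup_{(u,v)\in\Gamma_\delta}
 \operatorname{dist}\big((u,v)/\delta,\ \cV\big)=0.
\end{equation}
Take any sequence $\delta\to0$ and points $(u,v)\in\Gamma_\delta$. The images
tend to $\Psi$ in total variation, so $(u,v)\to0$ by convergence of types. For
$f\ge0$, Taylor's formula gives
\[
 0\le\delta\langle f,\Psi\rangle+\big\langle f,\{(u+vz)\Psi\}'\big\rangle
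 +O(\delta^2+u^2+v^2).
\]
If $(u,v)/\delta$ were unbounded, division by $|(u,v)|$ would contradict
\eqref{eq:recession}. So it is bounded, and division by $\delta$ shows that its
limit points lie in $\cV$. This proves \eqref{eq:tangent}.

Let $\mu_t$ be the law of $Y$ given $T>t$. Then $\mu_{t+\delta}\le
e^\delta\mu_t$. Hence the images of $\mu_{t+\delta}$ under $g_t^{-1}$ are tight
as $t\to\infty$, and their limit points are at most $e^\delta\Psi$. For small
$\delta$ these limit points are nondegenerate. By convergence of types, the
increments
\[
 \Delta_\delta(t)=\big(m(t+\delta)-m(t),\ a(t+\delta)-a(t)\big)/a(t)
\]
are eventually bounded, with limit points in $\Gamma_\delta$. Thus
\[
 \lim_{\delta\to0}\limsup_{t\to\infty}
 \operatorname{dist}(\Delta_\delta(t)/\delta,\cV)=0.
\]
Choose $t_{j+1}=t_j+\delta_j$, with $\delta_j\to0$ so slowly that $t_j\to\infty$
and $\operatorname{dist}(\Delta_{\delta_j}(t_j)/\delta_j,\cV)\to0$. Interpolate
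$m$ and $a$ linearly between the $t_j$. The resulting velocity on
$(t_j,t_{j+1})$ is $\{1+O(\delta_j)\}\Delta_{\delta_j}(t_j)/\delta_j$, which
approaches $\cV$. Moreover, $\mu_t-\mu_{t_j}\to0$ in total variation for
$t\in[t_j,t_{j+1}]$. So $g_{t_j}^{-1}g_t$ tends to the identity, and the new
normalization is equivalent to the old one.
\end{proof}

We now prepare the proof of Theorem~\ref{theo:sharp}. After multiplying $Y$ by a
nonzero constant, we may assume that
\begin{equation}\label{eq:units}
 m(t)=r\beta\,t^{1/\beta},\qquad a(t)=t^h .
\end{equation}
The velocity is $(rt^{1/p-1},h/t)$, which tends to zero. Write
\[
 z=g_t^{-1}(y)=t^{1/p}w,\qquad\text{so that}\quad w=yt^{-1/\beta}-r\beta .
\]
The image of $\Psi_{\xi(t)}$ under $g_t$ has the signed density
\begin{equation}\label{eq:signed}
 d_t(y)=t^{-h}\phi_p(z)\{h/t-q(w)\}.
\end{equation}
It has integral one, and $\int_y^\infty d_t=-e^t\partial_tG(t,y)$.

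In order to treat both tails at once, we allow $r$ to have either sign in the
next lemma. We require only that $q$ have a smallest positive zero $w_*$, with
$q'(w_*)>0$. With $\kappa$ and $C^*$ as in \eqref{eq:constants}, put
$\nu=1+\kappa$. The equation $q(w_*)=0$ yields
\begin{equation}\label{eq:identities}
 w_*/\beta+r=\nu w_*^{1-p}>0,\qquad w_*q'(w_*)=hw_*^p+p-1 .
\end{equation}
Define
\begin{gather*}
 A=\nu w_*^{1-p}q'(w_*),\qquad u_0=\frac{p-1}{Aw_*^p},\\
 y_\tau=(w_*+r\beta)(\tau-u_0)^{1/\beta},\qquad
 \cE(t)=C^*t^{1/p-2}e^{-\nu t}.
\end{gather*}
The lemma says that $G(\cdot,y_\tau)$ has a parabolic maximum near $\tau$.

\begin{lem}\label{lem:local}
As $\tau\to\infty$, uniformly for $|u|\le2\log^2\tau$, we have
$G(\tau+u,y_\tau)=O(e^{-\nu\tau})$ and
\begin{equation}\label{eq:local}
 \partial_tG(\tau+u,y_\tau)=-\frac{e\nu^2}{L}\,\cE(\tau)\{u+O(\tau^{-1/2})\}.
\end{equation}
Consequently, uniformly for $|\alpha|,|b|\le2\nu\log^2\tau$,
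\begin{equation}\label{eq:parabola}
 G(\tau-b/\nu,y_\tau)-G(\tau-\alpha/\nu,y_\tau)
 =\frac e{2L}\,\cE(\tau)\{\alpha^2-b^2+o(1)\}.
\end{equation}
\end{lem}

\begin{proof}
Integration by parts gives, as $z\to\infty$,
\begin{equation}\label{eq:mills}
 \bar\Psi_p(z)=\phi_p(z)z^{1-p}\{1-(p-1)z^{-p}+O(z^{-2p})\}.
\end{equation}
Since $\partial_tz=-t^{1/p-1}(r+hw)$, we obtain, for $w$ near $w_*$,
\[
 \partial_t\log G=q(w)+\frac{(p-1)\{1+q(w)\}}{w^pt}+O(t^{-2}).
\]
At $(t,y)=(\tau+u,y_\tau)$, the first identity in \eqref{eq:identities} gives
\[
 w=w_*-\nu w_*^{1-p}(u+u_0)/\tau+O((1+u^2)/\tau^2).
\]
Hence
\begin{equation}\label{eq:q}
 q(w)=-A(u+u_0)/\tau+O((1+u^2)/\tau^2).
\end{equation}
By the choice of $u_0$, it follows that $\partial_t\log
G=-Au/\tau+O((1+u^2)/\tau^2)$. In particular, $\log G$ varies by
$O(\tau^{-1}\log^4\tau)$ over the range considered. At $u=-u_0$ we have $w=w_*$.
Evaluating $G$ there by \eqref{eq:mills}, we get, throughout the range,
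\[
 G(\tau+u,y_\tau)=c_pw_*^{1-p}\tau^{1/p-1}e^{-\nu(\tau-u_0)}
 \{1+O(\tau^{-1}\log^4\tau)\}.
\]
Now $Ac_pw_*^{1-p}e^{\nu u_0}=e\nu^2C^*/L$, which gives \eqref{eq:local}.
Integrating it gives \eqref{eq:parabola}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:sharp}]
The last assertion follows from the others and the first step in the proof of
Corollary~\ref{coro:joint}.

(i) If $Q\le0$, then $h\le0$, and $q\le-1$ on $(-\infty,0]$. If $Q<0$, the
density \eqref{eq:signed} is therefore nonnegative for large $t$, and
Lemma~\ref{lem:exact} applies.

If $Q=0$, replace $a(t)$ by $a(t)/\omega$, where $\omega=(1+t^{-1/2})^{-1}$. The
velocity becomes $(\omega rt^{1/p-1},\tilde h/t)$, with $\tilde h$ bounded and
$\tilde h\le h\le\omega h$. The factor in braces in \eqref{eq:signed} is
replaced by
\[
 1+\tilde h/t-\tilde h|w|^p-\omega r\operatorname{sgn}(w)|w|^{p-1}
 \ge1+\tilde h/t-\omega\{1+q(w)\}\ge1-\omega+\tilde h/t .
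\]
This is positive for large $t$, and Lemma~\ref{lem:exact} applies again.

(ii) Let $s_0$ maximize $s/\cosh s$, so that $s_0\tanh s_0=1$. Put $b=1-s_0<0$.
Then
\begin{equation}\label{eq:b}
 -b\,e^{1-b}=s_0(1-\tanh s_0)e^{s_0}=L .
\end{equation}

\emph{Lower bound.} Suppose that $e^{-t}\epsilon(t)\le K\cE(t)$ for large $t$.
Apply Lemma~\ref{lem:two} with $y=y_\tau$, $t=\tau-(1+s_0)/\nu$ and
$t'=\tau-b/\nu$. Divide by $\cE(\tau)$ and use \eqref{eq:parabola}. In the
limit,
\[
 \frac e{2L}\,4s_0\le K(e^{1+s_0}+e^{1-s_0})=2eK\cosh s_0 .
\]
Hence $K\ge1$.

\emph{Construction.} We truncate $d_t$ shortly before it becomes negative. Put
$y_+(t)=y_{t+b/\nu}$, which is positive and increasing for large $t$. Let
$w_+(t)$ be the corresponding value of $w$. By \eqref{eq:q} and
\eqref{eq:identities},
\[
 h-t\,q(w_+(t))\to h+A(u_0-b/\nu)=s_0w_*^{1-p}q'(w_*)>0 .
\]
The function $q$ is negative on $[-r\beta,w_*)$. Indeed, this holds on $[0,w_*)$
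by definition, and for $w$ between $0$ and $-r\beta$ we have
$q(w)=|w|^{p-1}(h|w|-|r|)-1\le-1$. Since $w_+(t)\to w_*$ and $q'(w_*)>0$, the
maximum of $q$ on $[-r\beta,w_+(t)]$ is eventually at the right endpoint. Thus
$d_t\ge0$ on $[0,y_+(t)]$ for large $t$.

The net mass beyond the cut is $e_+(t)=\int_{y_+(t)}^\infty d_t$. By
\eqref{eq:local} with $u=-b/\nu$ and by \eqref{eq:b}, we have
$e^{-t}e_+(t)\sim\nu\cE(t)$. So $e_+(t)>0$ eventually, and
\begin{equation}\label{eq:D}
 D(t):=\int_t^\infty e^{-s}e_+(s)\,ds\sim\cE(t).
\end{equation}
Delete the part of $d_t$ beyond $y_+(t)$, and put an atom of mass $e_+(t)$
at~$0$.

If $h\le0$, then $d_t\ge0$ on $(-\infty,0)$ for large $t$, and we leave it
unchanged there. If $h>0$, we perform the same operation on the negative
half-line. This amounts to replacing $Y$ by $-Y$ and $r$ by $-r$. The new
function $q$ has a smallest positive zero, with positive derivative by
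\eqref{eq:identities}. That zero equals $w_*$ if $r=0$ and exceeds $w_*$ if
$r>0$.

In both cases the result is a probability measure. We take it as the law of $Y$
given $T=t$ for large $t$, and set $Y=0$ for the remaining values of $T$.

\emph{Error of the construction.} For large $t$ and $y\ge0$,
\[
 G(t,y)-S(t,y)=\int_t^\infty e^{-s}\int_{y\vee y_+(s)}^\infty d_s(v)\,dv\,ds .
\]
If $0\le y\le y_+(t)$, this equals $D(t)\sim\cE(t)$. If $y>y_+(t)$, write
$y=y_\tau$ and $t=\tau-\alpha/\nu$, so that $\alpha>b$. With $t'=\tau-b/\nu$ we
have $y=y_+(t')$, and so
\[
 G(t,y)-S(t,y)=G(t,y)-G(t',y)+D(t').
\]
By \eqref{eq:parabola} and \eqref{eq:D}, uniformly for $\tau\le t+\log^2t$,
\[
 \frac{G(t,y)-S(t,y)}{\cE(t)}=\chi(\alpha)+o(1),\qquad
 \chi(\alpha)=e^{-\alpha}\Big\{e^b-\frac e{2L}(\alpha^2-b^2)\Big\}.
\]

We check that $|\chi|\le1$ on $[b,\infty)$. The function in braces is concave,
and by \eqref{eq:b} it is tangent to $e^\alpha$ at $\alpha=b$. Hence $\chi\le1$.
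Next write $\alpha=v+s$ and $b=v-s$, with $s\ge0$. The inequality $\chi\ge-1$
becomes $(ve^{1-v})(s/\cosh s)\le L$, which holds because $ve^{1-v}\le1$.

At $\tau=t+\log^2t$, Lemma~\ref{lem:local} gives $G(t,y_\tau)=o(\cE(t))$. Since
$\chi(\infty)=0$, also $S(t,y_\tau)=o(\cE(t))$. By monotonicity, both bounds
extend to all larger $y$. We have shown that
\[
 \sup_{y\ge0}|G(t,y)-S(t,y)|\sim\cE(t).
\]
For $y<0$ there is no error if $h\le0$. If $h>0$, the same computation applies
to $-Y$. The supremum over $y<0$ is then equivalent to $\cE(t)$ if $r=0$, and is
$o(\cE(t))$ if $r>0$. Therefore $e^{-t}\epsilon(t)\sim\cE(t)$.
\end{proof}

Theorems~\ref{theo:robust} and~\ref{theo:test}(i) rest on a common lemma. Assume
that $-\log\{1-H(x)\}\sim cx^\beta$, $r\ge0$ and $Q>0$, and fix
$\kappa'>\kappa$. Call a sequence $t_j\to\infty$ \emph{accurate} for $Y$ if
there are numbers $\rho_j\to0$, $m_j=\{r\beta+o(1)\}t_j^{1/\beta}$ and $a_j\sim
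t_j^h$ such that, for large $j$,
\[
 \sup_z\big|\PP(Y-\rho_jX\le m_j+a_jz\mid T>t_j)-\Psi_p(z)\big|\le e^{-\kappa't_j}.
\]

\begin{lem}\label{lem:gap}
There is $\ell_0\in(0,1)$ such that the ratio of two accurate sequences cannot
converge to a point of $[\ell_0,1)$.
\end{lem}

\begin{proof}
For $0<\ell\le1$, put
\[
 w(\ell)=(w_*+r\beta)\ell^{-1/\beta}-r\beta,\qquad J(\ell)=\ell\{1+w(\ell)^p/p\}.
\]
Then $J(1)=\nu$ and $J'(\ell)=-q(w(\ell))$. Since $q>0$ just to the right of
$w_*$, we can choose $\ell_0$ such that $J>\nu$ on $[\ell_0,1)$ and
$(1+\kappa')\ell_0>\nu$.

Suppose that $(t_j)$ and $(s_j)$ are accurate, with slopes $\rho_j$ and
$\rho_j'$, and that $t_j/s_j\to\ell\in[\ell_0,1)$. Put
$v_j=(w_*+r\beta)s_j^{1/\beta}$. On the event $s_j<T\le2\nu s_j$ we have
$X=O(s_j^{1/\beta})$. So there are $v_j'\sim v_j$ with
\[
 \PP(T>s_j,\ Y-\rho_j'X>v_j)\le\PP(T>t_j,\ Y-\rho_jX>v_j')+e^{-2\nu s_j}.
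\]
By accuracy, \eqref{eq:mills} and $\kappa'>\kappa$, the left side equals
$e^{-\{\nu+o(1)\}s_j}$. The probability on the right is at most
\[
 e^{-\{J(\ell)+o(1)\}s_j}+e^{-\{(1+\kappa')\ell+o(1)\}s_j}.
\]
The right side is thus exponentially smaller than the left, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:robust}]
Rescale $Y$ as for \eqref{eq:units}, and let $B=\{t:\epsilon(t)\le
e^{-\kappa't}\}$. Every sequence in $B$ tending to infinity is accurate. By
Lemma~\ref{lem:gap}, the diameter of $B\cap[\ell_0u,u]$ is $o(u)$. Covering
$[1,u]$ by the intervals $[\ell_0^{i+1}u,\ell_0^iu]$, $i\ge0$, gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:speed}]
For large integers $j$, define $z_j$ by $\bar\Psi_p(z_j)=je^{-\kappa_0j}$. By
\eqref{eq:mills}, the hazard rate of $\Psi_p$ is equivalent to $z^{p-1}$. Hence
$z_j^p\sim p\kappa_0j$ and $z_{j+1}-z_j=O(j^{1/p-1})$.

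Let $t\in[j,j+1]$ and $y=m(t)+a(t)z_j$. Lemma~\ref{lem:two} gives
\[
 \bar\Psi_p(g_j^{-1}(y))\ge e^{-1}\bar\Psi_p(z_j)-O(e^{-\kappa_0j})
 =e^{-1+o(1)}\,\bar\Psi_p(z_j).
\]
Therefore $g_j^{-1}(y)\le z_j+\{1+o(1)\}z_j^{1-p}$. Combining this with the same
bound for $-Y$, we get, uniformly in $t\in[j,j+1]$,
\begin{equation}\label{eq:step}
 |m(t)-m(j)|+z_ja(t)\le a(j)\big[z_j+\{1+o(1)\}z_j^{1-p}\big].
\end{equation}
In particular $a(t)/a(j)\le1+\{1+o(1)\}/(p\kappa_0j)$, and taking products gives
the bound on $a$.

Put $V_j=|m(j)|+z_ja(j)$. Then \eqref{eq:step} yields $V_{j+1}\le
V_j+Cj^{1/p-1}a(j)$ for a constant $C$, and the same upper bound for $|m(t)|$.
Summing over $j$ gives the bound on $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:test}]
Let $\hat t$ be the value of $T$ at $X_{(n:n-k)}$. Then $\hat
t=\log(n/k)+o_P(1)$. Given $\hat t=t$, the pairs indexed by $I$, taken in random
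order, are independent with the law $P_t$ of $(X,Y)$ given $T>t$. Let $\mathbb
G_k$ be their empirical process, centered at $P_t$ and scaled by $\sqrt k$.

We use two facts about the class of half-planes, which is a Vapnik--Chervonenkis
class (van der Vaart and Wellner, 1996, Theorems~2.14.1 and~2.8.3). First,
$\EE\sup_B|\mathbb G_k(B)|$ is bounded by a universal constant. Second, for any
sequence of underlying laws $P_t$ and any $\delta_k\to0$,
\begin{equation}\label{eq:equi}
 \sup\{|\mathbb G_k(B)-\mathbb G_k(B')|:\ P_t(B\triangle B')\le\delta_k\}\to_P0 .
\end{equation}

Put $W=Y-\rho X$, and choose the unit of $Y$ so that $a(t)\sim t^h$. The
parameters for $W$ are $p=2$, $r=0$ and $h>0$, so that $\kappa=\beta/(2-\beta)$.
For $t=\log(n/k)+O(1)$ we have
\begin{equation}\label{eq:k}
 k^{-1/2}=e^{-\{\kappa_\lambda+o(1)\}t},\qquad
 \kappa_\lambda=\frac{\lambda}{2(1-\lambda)},
\end{equation}
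and $\kappa_\lambda-\kappa$ has the sign of $\lambda-2\beta/(2+\beta)$.

(i) Let $N=\{n:\PP(T_{KS}\le M)\ge\eta\}$, and fix
$\kappa'\in(\kappa,\kappa_\lambda)$. There are $M'$ and $\delta_n\to0$ such
that, for large $n$, the following bounds hold together with probability at
least $1-\eta/2$:
\[
 \sup_B|\mathbb G_k(B)|\le M',\qquad
 |\hat t-\log(n/k)|+|\hat\rho-\rho|+|\check a/\hat t^{\,h}-1|\le\delta_n .
\]
For large $n\in N$, choose an outcome satisfying these bounds and $T_{KS}\le M$.
Let $t_n$, $\rho_n$ and $a_n$ be the values of $\hat t$, $\hat\rho-\rho$ and
$\check a$ at this outcome. Then
\[
 \sup_z|\PP(W-\rho_nX\le a_nz\mid T>t_n)-\Phi(z)|\le(M+M')k^{-1/2}.
\]
By \eqref{eq:k}, the sequence $(t_n)_{n\in N}$ is accurate for $W$. Since
$t_n\sim(1-\lambda)\log n$, Lemma~\ref{lem:gap} shows that $\{\log n:n\in
N\}\cap[\ell_0u,u]$ has diameter $o(u)$. The sum of $1/n$ over the corresponding
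$n$ is thus $o(u)$. The covering used in the proof of Theorem~\ref{theo:robust}
concludes.

(ii) Let $W$ be the variable constructed in the proof of
Theorem~\ref{theo:sharp}(ii) for $r=0$, and let $Y=\rho X+W$. By conditioning on
$\hat t$, it suffices to consider a deterministic sequence $t=\log(n/k)+o(1)$.
Under $P_t$, put
\[
 Z=W/a(t),\qquad R=X/x(t),\qquad E=\beta t(R-1).
\]
Given $T$, the variable $W/a(T)$ is symmetric. Apart from its atom at $0$, it
has a density which is at most $2\phi$ and tends to $\phi$ as $T\to\infty$. It
follows that $(Z,E)$ converges to the law in the statement, with all moments
bounded, and that $\EE[ZE]=\EE[ZR]=0$. Since $\{X-x(t)\}/a(t)\to_P0$, the pair
$(X,Y)$ satisfies \eqref{eq:product}.

By Theorem~\ref{theo:sharp} and \eqref{eq:k}, for every $C>0$,
\begin{equation}\label{eq:bias}
 t^C\sup_z|P_t(Z\le z)-\Phi(z)|=o(k^{-1/2}).
\end{equation}
In particular $P_t(Z=0)=o(k^{-1/2})$. The construction gives $|Z|\le
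w_*T^{1/\beta}$, so $|Z|>w_*t^{2/\beta}$ implies $T>t^2$. This event contributes
$o(k^{-1/2})$ to $\EE Z^2$, and the same is true of the corresponding Gaussian
tail. Integrating \eqref{eq:bias} by parts over $|z|\le w_*t^{2/\beta}$, we
obtain $\EE Z^2=1+o(k^{-1/2})$.

Put $\zeta=x(t)(\hat\rho-\rho)/a(t)$ and $v=\check a/a(t)$. Then
\[
 \zeta=\frac{\sum_{i\in I}Z_iE_i}{\sum_{i\in I}R_iE_i},\qquad
 v^2=\frac1k\sum_{i\in I}(Z_i-\zeta R_i)^2 .
\]
The moment estimates above give
\[
 \sqrt k\,\zeta=\mathbb G_k(ZE)+o_P(1),\qquad
 \sqrt k\,(v-1)=\tfrac12\mathbb G_k(Z^2)+o_P(1),
\]
and \eqref{eq:consistent} follows.

Now $\check\Psi(z)$ is the empirical measure of the half-plane $B_z=\{Z\le
vz+\zeta R\}$. Since $a$ is increasing, the density of $Z$ given $T$, apart from
the atom, is at most $1$. Hence, uniformly in $z$,
\[
 P_t\big(B_z\triangle\{Z\le vz+\zeta\}\big)
 \le|\zeta|\,\EE|R-1|+P_t(Z=0)=o_P(k^{-1/2}).
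\]
Together with \eqref{eq:bias} and Taylor's formula, this shows that, uniformly
in $z$,
\[
 P_t(B_z)=\Phi(z)+\phi(z)\{\zeta+(v-1)z\}+o_P(k^{-1/2}),\qquad
 P_t(B_z\triangle\{Z\le z\})\to_P0 .
\]
By \eqref{eq:equi}, again uniformly in $z$,
\[
 \sqrt k\{\check\Psi(z)-\Phi(z)\}
 =\mathbb G_k(\mathbf 1_{\{Z\le z\}})
 +\phi(z)\Big\{\mathbb G_k(ZE)+\frac z2\,\mathbb G_k(Z^2)\Big\}+o_P(1).
\]
The finite dimensional distributions of the right side converge by Lindeberg's
theorem, and tightness follows from \eqref{eq:equi} and \eqref{eq:bias}. Taking
the supremum over $z$ completes the proof.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Abdous, B., Foug\`eres, A.-L., Ghoudi, K. and Soulier, P. (2008).
Estimation of bivariate excess probabilities for elliptical models.
\emph{Bernoulli} 14, 1065--1088.
\item Drees, H. and Jan\ss en, A. (2017). Conditional extreme value models:
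fallacies and pitfalls. \emph{Extremes} 20, 777--805.
\item Foug\`eres, A.-L. and Soulier, P. (2008). Estimation of conditional laws
given an extreme component. arXiv:0806.2426.
\item Foug\`eres, A.-L. and Soulier, P. (2010). Limit conditional distributions
for bivariate vectors with polar representation. \emph{Stochastic Models} 26,
54--77.
\item Heffernan, J. E. and Resnick, S. I. (2007). Limit laws for random vectors
with an extreme component. \emph{Ann. Appl. Probab.} 17, 537--571.
\item Heffernan, J. E. and Tawn, J. A. (2004). A conditional approach for
multivariate extreme values. \emph{J. R. Stat. Soc. B} 66, 497--546.
\item Keef, C., Papastathopoulos, I. and Tawn, J. A. (2013). Estimation of the
conditional distribution of a multivariate variable given that one of its
components is large: additional constraints for the Heffernan and Tawn model.
\emph{J. Multivariate Anal.} 115, 396--404.
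\item Liu, Y. and Tawn, J. A. (2014). Self-consistent estimation of conditional
multivariate extreme value distributions. \emph{J. Multivariate Anal.} 127,
19--35.
\item Lugrin, T., Davison, A. C. and Tawn, J. A. (2019). Penultimate analysis of
the conditional multivariate extremes tail model. arXiv:1902.06972.
\item Olshen, R. A. and Savage, L. J. (1970). A generalized unimodality.
\emph{J. Appl. Probab.} 7, 21--34.
\item Rootz\'en, H. (1984). Attainable rates of convergence of maxima.
\emph{Statist. Probab. Lett.} 2, 219--221.
\item Ubhaya, V. A. (1974). Isotone optimization, I. \emph{J. Approx. Theory}
12, 146--159.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and
Empirical Processes}. Springer, New York.
\end{list}

\end{document}
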